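\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\pp}{\mathbb{P}}

\begin{document}
\sloppy

\title{A Short Proof that 1-Private XOR among Three or More Parties Costs One Bit of Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Abbe stated that $m\geq3$ parties need exactly one bit of entropy to compute the XOR of their uniform input bits, with no error and with perfect security against each single honest-but-curious party. We give an elementary proof that treats all $m$ at once. The converse compares the most likely transcripts on two inputs. They disagree on some link, so their probabilities sum to at most one, and the bound follows from $p(1-p)\leq1/4$. No chain rule, Shearer inequality or reduction to three parties is needed. We then turn to the result of the same paper on correlated memoryless inputs. We show that it fails as stated, and give a short proof under corrected entropy conditions.
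\end{abstract}

\section{Introduction}
Suppose that $m\geq 3$ parties hold one bit each, and that the last party should learn the XOR of the bits while no party learns anything else. A fair coin is enough: the last party sends the coin around a ring, each of the others adds its bit, and the coin is removed at the end. Could a cleverer protocol manage with less entropy?

Deterministic protocols are known to be impossible \cite{kr}, but this leaves room for a biased coin, or for one that is rarely tossed. Lee and Abbe \cite{la} measured randomness by the entropy $\rho$ of the views given the inputs. Their main exact result \cite[Prop.~1]{la} is that $\rho=1$ for the XOR and every $m\geq3$. Their converse treats $m=3$ by a sequence of entropy identities, and then asserts that more parties can only need more randomness. That step is not proved there. It is also not immediate, since a party that simulates several others sees what a coalition would see.

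Data, Prabhakaran and Prabhakaran \cite{dpp} developed entropy bounds for general functions with three parties. For the XOR with $m$ parties, Kerenidis, Ros\'en and Urrutia \cite[Thm.~6.2]{kru} obtained the lower bound $1-2/m$ for oblivious protocols. The closest work is that of Sun \cite[Sec.~4]{sun}, whose argument is the simplest we know that gives the bound $1$ for all $m$. It shows that the messages and the sum determine the inputs, bounds for each party the conditional entropy of the links it does not see, combines these bounds by a complementary form of Shearer's inequality, and subtracts the entropy of the inputs. Sun's theorem also covers long inputs and coalitions, which we do not consider.

The proof below needs only two inputs and one link at a time. It starts from two known observations, each proved here in a few lines. The first is that security fixes the law of each single link. This appears for three parties in \cite{la}, underlies the distribution switching of \cite{dpp}, and is used for secret sharing on graphs in \cite{mar}. The second is the standard cut-and-paste fact that the messages and the XOR determine the inputs; see \cite{ck,gis} and \cite[Lemma~1]{sun}. Our contribution is the way of concluding: one comparison between two most likely transcripts replaces the entropy calculations. Section~\ref{sec:one} contains the whole proof and uses no outside result. Section~\ref{sec:dm}, which is independent of it, corrects the asymptotic result \cite[Prop.~3]{la}.

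\section{Notation}
Logarithms are in base $2$. For $x\in\F_2^m$ we put $s(x)=x_1\oplus\cdots\oplus x_m$, and $e_i$ is the $i$-th unit vector. We write $\pp_x$ for probability conditioned on the input vector being $x$, and $X_{\sim i}$ for $(X_j:j\neq i)$.

\section{One-shot Model}\label{sec:one}
We first recall the setting of \cite{la}.

\begin{definition}
Parties $P_1,\dots,P_m$ hold independent uniform bits $X=(X_1,\dots,X_m)$, and every two of them share a private link. A protocol has finitely many synchronous rounds. In each round, every party privately draws a discrete random number, whose law may depend on what the party has seen so far. It then sends messages, possibly blank, that are functions of what it has seen. The view $V_i$ consists of the input of $P_i$, its random numbers and the messages it receives.
\end{definition}

\begin{definition}
A protocol for the functions $f_1,\dots,f_m$ is accurate and secure if, for every $i$,
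\begin{itemize}
\item {\bf [Accuracy]} $H(f_i(X)\,|\,V_i)=0$,
\item {\bf [Security]} $I(X_{\sim i};V_i\,|\,X_i,f_i(X))=0$, that is, the law of $V_i$ under $\pp_x$ depends only on $(x_i,f_i(x))$.
\end{itemize}
The randomness cost $\rho(f_1,\dots,f_m)$ is the infimum of $H(V_1,\dots,V_m\,|\,X)$ over such protocols. The symbol $\emptyset$ stands for a constant function.
\end{definition}

\subsection{The XOR function}
\begin{prop}[{\cite[Prop.~1]{la}}]\label{main}
For every $m\geq3$,
\[
\rho(\emptyset,\dots,\emptyset,X_1\oplus\cdots\oplus X_m)=1.
\]
\end{prop}

\begin{proof}
For the converse, fix an accurate and secure protocol. Let $M_{ij}$ list, round by round, the messages exchanged between $P_i$ and $P_j$. It is a function of $V_i$ and also of $V_j$. Call $M=(M_{ij})_{i<j}$ the transcript. Fix an input $x$ and let $x'=x\oplus e_1\oplus e_2$, so that $s(x')=s(x)$.

\smallskip
\emph{(a) Each $M_{ij}$ has the same law under $\pp_x$ and $\pp_{x'}$.}
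Since $m\geq3$, there is an input $z$ with $z_i=x_i$, $z_j=x'_j$ and $s(z)=s(x)$. By security against $P_i$, the law of $M_{ij}$ is the same on $x$ and $z$. By security against $P_j$, it is the same on $z$ and $x'$.

\smallskip
\emph{(b) No transcript is possible on both $x$ and $x'$.}
Suppose that a run on $x$ and a run on $x'$, both of positive probability, have the same transcript. Give $P_1$ its input and random numbers from the second run, and give the other parties theirs from the first. By induction on the rounds, each party receives the same messages as in its original run, so it can draw the same numbers and then sends the same messages. This is a run of positive probability on $x\oplus e_1$ in which $P_m$ has the same view as in the run on $x$. The two inputs have different XORs, which contradicts accuracy.

\smallskip
Now let $a$ and $a'$ be most likely transcripts on $x$ and $x'$, with probabilities $p$ and $p'$. By (b), $a_{ij}\neq a'_{ij}$ for some link. By (a),
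\begin{equation}\label{key}
p+p'\leq \pp_x\{M_{ij}=a_{ij}\}+\pp_x\{M_{ij}=a'_{ij}\}\leq1.
\end{equation}
Hence $pp'\leq1/4$. A law whose probabilities are all at most $p$ has entropy at least $\log(1/p)$, so
\begin{equation}\label{pair}
H(M\,|\,X=x)+H(M\,|\,X=x')\geq\log\frac1{pp'}\geq2.
\end{equation}
When $x$ is uniform, so is $x'$. Averaging \eqref{pair} therefore gives
\[
H(V_1,\dots,V_m\,|\,X)\geq H(M\,|\,X)\geq1.
\]

For the direct part we use the classical ring protocol (see, e.g., \cite{kr}).
\begin{enumerate}
\item $P_m$ draws a uniform bit $K$ and sends it to $P_1$.
\item For $i=1,\dots,m-1$ in turn, $P_i$ adds $X_i$ to the bit it received and passes the result to $P_{i+1}$.
\item $P_m$ adds $K\oplus X_m$ to the bit it received, and obtains $s(X)$.
\end{enumerate}
On every input, a party $P_i$ with $i<m$ sees only its own input and one uniform bit. The view of $P_m$ is a function of $(K,X_m,s(X))$, with $K$ independent of $X$. The protocol is thus secure, and $H(V_1,\dots,V_m\,|\,X)=H(K)=1$.
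\end{proof}

\begin{remark}
Step (a) only compares inputs with equal XOR. The converse therefore holds unchanged when other parties besides $P_m$ also receive the output.
\end{remark}

\begin{remark}
A protocol of cost $1$ has equality in \eqref{pair} for every $x$. With \eqref{key}, this forces $p=p'=1/2$ and $H(M\,|\,X=x)=\log(1/p)$. So every optimal protocol has exactly two transcripts on each input, and they are equally likely.
\end{remark}

\begin{remark}
If the ring is run modulo $m$ with $K$ uniform on $\{0,\dots,m-1\}$, then $P_m$ subtracts $K$ and learns the integer $X_1+\cdots+X_{m-1}$. This is the upper bound $\log m$ for the real sum in \cite[Prop.~2]{la}, by essentially the protocol given there.
\end{remark}

\section{Discrete Memoryless Model}\label{sec:dm}
In the second model of \cite{la}, protocols are deterministic and the inputs are correlated. Parties $P_1,P_2,P_3$ hold $X^n,Y^n,Z^n$, formed from $n$ independent copies of a triple of bits $(X,Y,Z)$. Put $W=X\oplus Y$ and $S=W\oplus Z$.

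\begin{definition}
A sequence of protocols is asymptotically accurate if every party can estimate $S^n$ with error probability tending to $0$. It is asymptotically secure if no party can so estimate the input sequence of another party.
\end{definition}

\subsection{The protocol}
A \emph{linear compressor} for $W$ is a sequence of binary $n\times k_n$ matrices $A_n$ with $k_n/n\to H(W)$, together with decoders that recover $W^n$ from $W^nA_n$ with vanishing error probability. Each compressor gives a protocol of K\"orner--Marton type \cite{km}.
\begin{enumerate}
\item $P_1$ and $P_2$ send $X^nA_n$ and $Y^nA_n$ to $P_3$.
\item $P_3$ adds the two messages and decodes an estimate $\hat W^n$.
\item $P_3$ sends $\hat W^n\oplus Z^n$ to $P_1$ and $P_2$.
\end{enumerate}
The ASP protocol of \cite{la} is the following case. For $n$ a power of $2$, let $G_n=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes\log n}$ and $\tilde W^n=W^nG_n$. Form $A_n$ from the columns $i$ of $G_n$ with $H(\tilde W_i\,|\,\tilde W^{i-1})\geq2^{-n^{0.49}}$. Source polarization \cite{ari,at} says that these matrices, with successive cancellation decoding, form a linear compressor. As in \cite{la}, we quote this fact. It serves only to show that Proposition~\ref{asp} below applies to the ASP protocol.

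\subsection{The XOR function}
A pair $(X,Y)$ is called additively correlated in \cite{la} if $H(X,Y)>2H(X\oplus Y)$, and \cite[Prop.~3]{la} asserts that this makes the ASP protocol secure. This is false in general, even if the law has full support and all three pairs are additively correlated.

To see this, let $X,Y,Z$ be three copies of one uniform bit, each flipped independently with probability $1/4$. The law is symmetric, and $H(X,Y)=1+H(W)>2H(W)$ since $W$ is Bernoulli$(3/8)$. But $X\oplus Z$ has the same law as $W$. So $P_3$ can apply its decoder to $X^nA_n\oplus Z^nA_n$ and recover $X^n\oplus Z^n$, and with it $X^n$. The hypothesis has to account for the input of $P_3$.

\begin{prop}\label{asp}
Suppose that
\begin{gather}
H(X\,|\,W,Z)>H(W),\label{c1}\\
H(Y\,|\,X,S)>0,\qquad H(X\,|\,Y,S)>0.\label{c2}
\end{gather}
Then the protocol is asymptotically accurate and secure for every linear compressor for $W$.
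\end{prop}

If $Z$ is independent of $(X,Y)$, then $H(X\,|\,W,Z)=H(X,Y)-H(W)$, and \eqref{c1} is exactly additive correlation. Condition \eqref{c2} is necessary for every protocol, since otherwise $P_1$ or $P_2$ can deduce the other's input from its own input and output.

\begin{proof}
With probability tending to $1$ we have $\hat W^n=W^n$. On this event all parties obtain $S^n$, and the three views are fixed functions of
\[
(X^n,S^n),\qquad (Y^n,S^n),\qquad (W^n,Z^n,X^nA_n),
\]
respectively. Given the tuple of one party, the inputs of the other two determine each other. The conditional entropy of either is thus at least
\[
nH(Y|X,S),\quad nH(X|Y,S),\quad nH(X|W,Z)-k_n,
\]
respectively. By \eqref{c1} and \eqref{c2}, all three exceed $cn$ for some $c>0$ and all large $n$. By Fano's inequality, any estimate of another party's input has error probability at least $c-o(1)$.
\end{proof}

\section{Open Problems}
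For sums over a field with $q$ elements, the argument of \cite{sun} gives the lower bound $\log q$, whereas \eqref{key} yields only one bit. We do not know whether a comparison of most likely transcripts can reach $\log q$. In the memoryless model, we have not determined which laws satisfying \eqref{c2} but not \eqref{c1} admit an asymptotically accurate and secure protocol.

\end{document}
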